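\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\title{Cost of Manipulation in Constant-Product Oracles: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cost of Manipulation: A Short Proof}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An oracle that aggregates the quotes of several constant-product market makers (CPMMs) can be moved by trading against them. For fee-free pools that start at the efficient price and are not linked by arbitrage, M\"uller, Moumeni and Messaoudi showed that liquidity weights make the cheapest attack as expensive as possible. This holds to leading order in the distortion among weighted means, and at every distortion among weighted medians.

We give a simpler proof of their theorem on means. One chain of inequalities bounds the cost of every successful attack from below, and the attack's largest price multiplier cancels from its two ends. There is no need to locate a minimizer, to expand the cost, or to pass a remainder through a minimum. The argument gives explicit bounds at every distortion $1+\varepsilon$. For fixed pool depths it improves the error from $o(\varepsilon^2)$ to $O(\varepsilon^3)$, uniformly in the weights. We also include condensed proofs of their theorems on medians and on star architectures.
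\end{abstract}

\section{Introduction}

Many protocols in decentralized finance act automatically on a price supplied by an oracle. When that price is computed from automated market makers (AMMs), anyone can change it by trading. What protects the protocol is the loss that those trades incur.

M\"uller, Moumeni and Messaoudi~\cite{mmm} model this as a game. A \emph{designer} assigns weights $w_i$ to $N$ fee-free constant-product pools with quote reserves $y_i$, all starting at the efficient price. An \emph{attacker} then moves the aggregated quote by a factor $r$ as cheaply as possible, before any arbitrage takes place. Their Theorem~1 says that, for a weighted mean and $r=1+\varepsilon$ with $\varepsilon\to0^+$, the attacker pays
\[
  \frac{\varepsilon^2}{4\sum_i w_i^2/y_i}+o(\varepsilon^2),
\]
uniformly in the weights. Liquidity weights $w_i\propto y_i$ are therefore best to leading order. Their Theorem~2 says that the same weights are best for weighted medians at every $r\ge1$.

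\paragraph{Local expansion vs.\ direct bound.}
The difficulty with means is that the cost of moving a pool is close to quadratic only for small moves. A small move of the oracle may come from a very large move of one lightly weighted pool. The proof in~\cite{mmm} handles this in four steps. It bounds the optimal cost a priori, deduces that all minimizers approach the unmanipulated state, Taylor-expands the cost there, and carries the remainder through the constrained minimum. Cauchy--Schwarz then solves the resulting quadratic program.

We keep Cauchy--Schwarz and drop the four steps before it. If $T$ is the largest price multiplier of an upward attack, the true cost is at least $T^{-2}$ times the quadratic one. We never have to bound $T$: adding $\varepsilon(T-1)$ to both sides of the attacker's constraint turns the target $\varepsilon$ into $\varepsilon T$, and $T$ cancels. The entire lower bound is display~\eqref{eq:chain}.

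\paragraph{Contributions and Organization.}
In the model just described, which Section~\ref{sec:model} sets out, we do the following.
\begin{itemize}[leftmargin=*]
\item We prove the weighted-mean theorem in full by this cancellation, with an explicit cubic error term (Theorem~\ref{thm:mean} and Appendix~\ref{app:mean}). This is the new argument of the paper.
\item We condense the proof of the weighted-median theorem, keeping its original idea (Theorem~\ref{thm:median} and Appendix~\ref{app:median}).
\item We check that both results hold when the attacker may choose the direction, and deduce the theorem on star architectures (Theorem~\ref{thm:star} and Appendix~\ref{app:star}).
\end{itemize}
The only outside result used is the Cauchy--Schwarz inequality.

\paragraph{Relation to prior work.}
The model and the three theorems, apart from our explicit bounds, are due to~\cite{mmm}, which contains the only earlier proofs we know. We also take from that paper the weighted Cauchy--Schwarz step, the attack that moves pool $i$ in proportion to $w_i/y_i$, and the complement argument for medians. The single-pool cost already appears in Angeris et al.~\cite{uniswap}. Section~\ref{sec:related} gives further context.

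\section{Background and Model}\label{sec:model}

\subsection{Primer on CPMMs and Notation}

\paragraph{Single-pool cost.}
A fee-free CPMM holds $x$ units of a base asset and $y$ units of a quote asset, keeps $xy$ constant, and quotes the price $y/x$. Suppose it starts at the efficient price $p^\star=y/x$. Trades that multiply its quote by $t>0$ leave it with reserves $(x/\sqrt t,\,y\sqrt t)$. Valued at $p^\star$, the pool gains and the trader loses the amount $y f(t)$, where
\begin{equation}\label{eq:f}
  f(t):=\sqrt t+\frac1{\sqrt t}-2=\frac{(t-1)^2}{\sqrt t\,(1+\sqrt t)^2}.
\end{equation}
The function $f$ increases on $[1,\infty)$ and satisfies $f(1/t)=f(t)$.

\paragraph{Notation.}
There are $N$ pools, all starting at $p^\star$, with initial quote reserves (\emph{depths}) $y_1,\dots,y_N>0$. The sum, minimum and maximum of the depths are $y_{\mathrm{tot}}$, $y_{\min}$ and $y_{\max}$. Weights range over
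\[
  \Delta_N:=\Big\{\bm w\in[0,1]^N:\sum_i w_i=1\Big\},
\]
and the \emph{liquidity weights} are $w_i^\star:=y_i/y_{\mathrm{tot}}$. For a set $S$ of pools, write $y(S):=\sum_{i\in S}y_i$ and $w(S):=\sum_{i\in S}w_i$.

\subsection{Robustness Metric: Cost of Manipulation}

The pools are independent, meaning that no arbitrage occurs before the oracle is read. An \emph{attack} is therefore any vector $\bm t\in(0,\infty)^N$ of price multipliers, and it costs
\[
  C(\bm t):=\sum_{i=1}^N y_i f(t_i).
\]
The oracle reports $p^\star A(\bm t)$. Here $A(\bm t)$ is either the weighted mean $\sum_i w_it_i$ or the lower weighted median, which is the least $z$ with $w(\{i:t_i\le z\})\ge\frac12$.

\begin{definition}[Cost of manipulation~\cite{mmm}]\label{def:cost}
For $r\ge1$,
\[
  \mathrm{Cost}_A(r):=\inf\big\{C(\bm t):A(\bm t)\ge r\ \text{or}\ A(\bm t)\le1/r\big\}.
\]
\end{definition}

\section{Manipulation of Single-Pair Oracles}\label{sec:single}

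We state the single-pair results for the same two optimization problems as~\cite{mmm}. Lemma~\ref{lem:direction} in Appendix~\ref{app:star} transfers them to Definition~\ref{def:cost}.

\subsection{Weighted Mean}

The cost of moving the mean to $r$ is
\[
  F_N(\bm w;r):=\inf\Big\{C(\bm t):\sum_i w_it_i=r\Big\}.
\]
Our bounds depend on the weights only through
\[
  \sigma(\bm w):=\Big(\sum_i w_i^2/y_i\Big)^{1/2}.
\]
The next statement contains \cite[Theorem~1]{mmm}.

\begin{theorem}\label{thm:mean}
For every $\varepsilon>0$ and every $\bm w\in\Delta_N$,
\begin{equation}\label{eq:bounds}
  \frac{\varepsilon^2}{4\big(\sigma(\bm w)+\varepsilon/\sqrt{y_{\min}}\big)^2}
  \;\le\;F_N(\bm w;1+\varepsilon)\;\le\;
  \frac{\varepsilon^2}{4\,\sigma(\bm w)^2}.
\end{equation}
Hence, for fixed depths,
\begin{align*}
  F_N(\bm w;1+\varepsilon)&=\frac{\varepsilon^2}{4\sum_i w_i^2/y_i}+O(\varepsilon^3)
  \quad\text{uniformly in }\bm w\in\Delta_N,\\
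  \sup_{\bm w\in\Delta_N}F_N(\bm w;1+\varepsilon)&=\frac{\varepsilon^2}{4}\,y_{\mathrm{tot}}+O(\varepsilon^3).
\end{align*}
Both errors lie in $[-K\varepsilon^3,0]$, where $K:=y_{\mathrm{tot}}^{3/2}/(2\sqrt{y_{\min}})$. The liquidity weights $\bm w^\star$ are the only maximizer of the leading term.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mean}.
\end{proof}

\subsection{Weighted Median}

To move a median, the attacker must move pools that carry at least half of the weight. This leads to the covering problem
\[
  C_{\mathrm{med}}(r;\bm w):=f(r)\min\big\{y(S):w(S)\ge\tfrac12\big\}.
\]
The designer's optimum is given by \cite[Theorem~2]{mmm}, which we restate.

\begin{theorem}\label{thm:median}
Put $\Theta:=\min\{y(S):y(S)\ge\frac12y_{\mathrm{tot}}\}$. For every $r\ge1$,
\[
  \max_{\bm w\in\Delta_N}C_{\mathrm{med}}(r;\bm w)=C_{\mathrm{med}}(r;\bm w^\star)=f(r)\,\Theta.
\]
Also $\frac12y_{\mathrm{tot}}\le\Theta\le\frac12y_{\mathrm{tot}}+y_{\max}$, and $\Theta=y_{\max}$ when $N=2$.
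\end{theorem}
\begin{proof}
See Appendix~\ref{app:median}.
\end{proof}

\section{Multi-Asset Extension}\label{sec:star}

In a \emph{star architecture}, each of several assets is priced from its own group of pools against one common num\'eraire. No pool belongs to two groups, so the game splits into single-pair games. Liquidity weights are then optimal for each asset, at every distortion for medians and to leading order for means. Appendix~\ref{app:star} contains the statement and its proof.

\section{Related Work}\label{sec:related}

\paragraph{Manipulation of AMM oracles.}
Angeris et al.~\cite{uniswap} compute the cost of moving one fee-free pool by a factor $1+\varepsilon$. They bound it below by a universal constant times $y\min\{\varepsilon^2,\sqrt\varepsilon\}$. That bound is non-asymptotic, like~\eqref{eq:bounds}, but Theorem~\ref{thm:mean} requires the exact leading constant for several pools. Mackinga, Nadahalli and Wattenhofer~\cite{twap} show that a single-block attack on an arithmetic time average can be cheaper than an attack spread over many blocks. Concentrated attacks of this kind, across pools, are what any proof of Theorem~\ref{thm:mean} has to control.

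\paragraph{Benchmark design and liquidity weights.}
Duffie and Dworczak~\cite{dd} give a foundation for volume-weighted price fixings when traders have incentives to manipulate. Hernando-Veciana~\cite{hv} obtains optimal weighted means when manipulation costs are variable and convex. When costs are fixed, he obtains medians weighted by those costs, a conclusion close to Theorem~\ref{thm:median}. The convex case does not cover Theorem~\ref{thm:mean}, because $f$ is concave on $[3,\infty)$. The minimization of $\sigma(\bm w)$ is the classical computation behind inverse-variance weighting, with $1/y_i$ as the variance.

\section{Discussion and Future Work}

\paragraph{The error term.}
The cubic order in Theorem~\ref{thm:mean} cannot be improved in general. For one pool the cost is $y_1f(1+\varepsilon)=y_1(\varepsilon^2-\varepsilon^3)/4+O(\varepsilon^4)$. We have not optimized the constant $K$.

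\paragraph{Large distortions.}
The bounds~\eqref{eq:bounds} hold for all $\varepsilon>0$, but they are close to each other only when $\varepsilon$ is small compared with $\sigma(\bm w)\sqrt{y_{\min}}$. They do not identify the best mean weights at large distortions. An example in \cite[Appendix~C]{mmm} shows that liquidity weights can fail to be optimal there, and we do not address that design problem.

\section{Conclusion}

For independent fee-free CPMMs that start at the efficient price, the small-distortion cost of manipulating a weighted mean follows from the factorization~\eqref{eq:f} and Cauchy--Schwarz. The lower bound applies to every successful attack, so nothing has to be known about optimal ones. Uniformity in the weights is read off from explicit bounds.

\appendix

\section{Weighted-Mean Multi-Pool Optimization}\label{app:mean}

We prove Theorem~\ref{thm:mean}. Abbreviate $\sigma=\sigma(\bm w)$ and $\eta=\varepsilon/\sqrt{y_{\min}}$. For an attack $\bm t$, put $\delta_i=t_i-1$ and $\|\bm\delta\|^2=\sum_i y_i\delta_i^2$.

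\subsection*{Attacker bounds}

Let $\bm t$ be any attack with $\sum_i w_it_i\ge1+\varepsilon$, that is, $\sum_i w_i\delta_i\ge\varepsilon$. Let $T=1+\delta_j$ be its largest multiplier, so $T>1$. At every $t_i$, the last denominator in~\eqref{eq:f} is at most $\sqrt T(1+\sqrt T)^2\le4T^2$. Hence $\|\bm\delta\|\le2T\sqrt{C(\bm t)}$, and
\begin{equation}\label{eq:chain}
  \varepsilon T\;\le\;\sum_i w_i\delta_i+\varepsilon\delta_j
  \;\le\;(\sigma+\eta)\,\|\bm\delta\|
  \;\le\;2T(\sigma+\eta)\sqrt{C(\bm t)}.
\end{equation}
The middle step uses Cauchy--Schwarz for the sum, and $\sqrt{y_{\min}}\,\delta_j\le\|\bm\delta\|$ for the other term. Cancelling $T$ gives $C(\bm t)\ge\varepsilon^2/(4(\sigma+\eta)^2)$, which is the lower bound in~\eqref{eq:bounds}.

For the upper bound, take $\delta_i=\varepsilon w_i/(y_i\sigma^2)\ge0$, so that $\sum_i w_i\delta_i=\varepsilon$. The same denominator is now at least $4$ at every $t_i$. Hence $C(\bm t)\le\|\bm\delta\|^2/4=\varepsilon^2/(4\sigma^2)$.

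\subsection*{Designer optimum}

Expanding the squares and using $\sum_i w_i=1$ gives
\[
  \sigma^2=\frac1{y_{\mathrm{tot}}}+\sum_i\frac{(w_i-w_i^\star)^2}{y_i}.
\]
Thus $\sigma^{-2}\le y_{\mathrm{tot}}$, with equality exactly at $\bm w=\bm w^\star$. The two bounds in~\eqref{eq:bounds} differ by
\[
  \frac{\varepsilon^2}{4}\cdot\frac{\eta\,(2\sigma+\eta)}{\sigma^2(\sigma+\eta)^2}
  \;\le\;\frac{\varepsilon^2\eta}{2\sigma^3}\;\le\;K\varepsilon^3
\]
for every $\bm w$. This proves the first expansion, and taking the supremum over $\bm w$ proves the second. \qed

\section{Weighted-Median Multi-Pool Optimization}\label{app:median}

We prove Theorem~\ref{thm:median} by the complement argument of~\cite{mmm}. Let $S$ attain $\Theta$, so that
\[
  y(S^c)\le\tfrac12y_{\mathrm{tot}}\le y(S)=\Theta.
\]
For any $\bm w$, one of $S$ and $S^c$ has weight at least $\frac12$. Hence $C_{\mathrm{med}}(r;\bm w)\le f(r)\Theta$. Equality holds at $\bm w^\star$, where the covering problem is the one that defines $\Theta$.

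By minimality, removing any pool from $S$ leaves depth less than $\frac12y_{\mathrm{tot}}$. So $\Theta\le\frac12y_{\mathrm{tot}}+y_{\max}$. When $N=2$, a set has at least half of the depth exactly when it contains a deepest pool, so $\Theta=y_{\max}$. \qed

\section{Star-Architecture Multi-Asset Extension}\label{app:star}

The multi-asset theorem uses Definition~\ref{def:cost}, under which the attacker may overshoot the target and may choose the direction. We first check that this freedom changes neither single-pair result.

\begin{lemma}\label{lem:direction}
For weighted means, Theorem~\ref{thm:mean} also holds with $\mathrm{Cost}_A(1+\varepsilon)$ in place of $F_N(\bm w;1+\varepsilon)$. For lower weighted medians, $\mathrm{Cost}_A(r)=C_{\mathrm{med}}(r;\bm w)$ for all $r\ge1$.
\end{lemma}

\begin{proof}
\emph{Means.} Let $r=1+\varepsilon$. It suffices to prove~\eqref{eq:bounds} for $\mathrm{Cost}_A(r)$. The upper bound holds because $\mathrm{Cost}_A(r)\le F_N(\bm w;r)$. The lower bound was proved in~\eqref{eq:chain} for all attacks with $\sum_i w_it_i\ge r$. If instead $\sum_i w_it_i\le1/r$, Cauchy--Schwarz gives
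\[
  \sum_i\frac{w_i}{t_i}\;\ge\;\frac1{\sum_i w_it_i}\;\ge\;r.
\]
So the lower bound applies to the attack $(1/t_i)_i$, which has the same cost as $\bm t$.

\emph{Medians.} At least half of the weight lies at or above the median, and at least half lies at or below it. A successful attack therefore has $f(t_i)\ge f(r)$ on a set of weight at least $\frac12$, and costs at least $C_{\mathrm{med}}(r;\bm w)$. Conversely, let $w(S)\ge\frac12$. Setting $t_i=1/r$ on $S$ and $t_i=1$ elsewhere makes the lower median equal to $1/r$, at cost $f(r)\,y(S)$. \qed
\end{proof}

The following statement is the star-architecture theorem of \cite[Appendix~E]{mmm}.

\begin{theorem}\label{thm:star}
Let assets $a=1,\dots,M$ be quoted against a common num\'eraire by disjoint groups of pools, each group as in Section~\ref{sec:model}. Let group $a$ have depths $y_{a,i}$, and let it be aggregated by a weighted mean or lower weighted median $A_a$ with weights $w_{a,i}$.
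\begin{enumerate}
\item If $A_a$ is a mean, the weights $w_{a,i}\propto y_{a,i}$ maximize the coefficient of $\varepsilon_a^2$ in $\mathrm{Cost}_{A_a}(1+\varepsilon_a)$ as $\varepsilon_a\to0^+$.
\item If $A_a$ is a median, these weights maximize $\mathrm{Cost}_{A_a}(r_a)$ for every $r_a\ge1$.
\item For any weights, the least total cost of distorting every asset $a$ by a factor of at least $r_a\ge1$, in either direction, is $\sum_a\mathrm{Cost}_{A_a}(r_a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two claims follow from Theorems~\ref{thm:mean} and~\ref{thm:median} and Lemma~\ref{lem:direction}. For the third, the total cost is a sum over the groups, and each constraint involves the multipliers of one group only. The infimum of the sum is therefore the sum of the infima. \qed
\end{proof}

\end{document}
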